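# A Sharp Overparameterization Threshold for Nonnegative Matrix Factorization via Sperner's Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic algorithms for nonnegative matrix factorization (NMF) store only a $d\times k$ dictionary, and their guarantees concern only stationary points. We determine how large $k$ must be for their objective to have no spurious valleys. Although $d$ atoms always fit the data exactly, the threshold is exponential: for $k\ge3$, some dataset has a spurious valley if and only if $k\le\binom{d}{\lfloor d/2\rfloor}$. For any given number $n\ge d$ of samples, we find the threshold up to an absolute constant. For square matrices it is $\Theta(n^2)$. We also show that the threshold cannot be bounded in terms of the nonnegative rank, even for rank four, and that strict local minima with relative error arbitrarily close to one survive exponential overparameterization.

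## 1 Introduction

Given a data matrix $Y\in\mathbb R_+^{d\times n}$, NMF seeks a dictionary $W\in\mathbb R_+^{d\times k}$ and coefficients $H\in\mathbb R_+^{k\times n}$ with $Y\approx WH$. When $n$ is large, *stochastic matrix factorization* (SMF) algorithms [1–5] eliminate $H$ and minimize a function of $W$ alone, so their storage does not depend on $n$. Zhao, Haskell and Feng [1] treated eight such formulations with one variance-reduced algorithm and bounded its cost of reaching an approximately stationary point. They left the quality of that point unaddressed, and reported that their experiments were insensitive to the latent dimension $k$.

Enlarging $k$ is a standard remedy for bad stationary points. In online robust PCA [5], for example, the objective is a convex function of $WW^T$. Once $k\ge d$, every dictionary can therefore be moved to a global minimizer without increasing the objective. For the nonnegative formulations, the only sufficient condition we know of is $k>dn$, which forfeits the storage advantage of SMF. This raises a question: *does some $k$ independent of $n$ remove all spurious valleys, and if so, what is the smallest one?*

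**Main Contributions.** We answer this question exactly, and then refine the answer in three ways.

1. Spurious valleys disappear for all datasets in $\mathbb R_+^d$ precisely when $k$ exceeds $\binom d{\lfloor d/2\rfloor}$ (Theorem 1).
2. For $d\times n$ matrices with $n\ge d$, the threshold has order $\max_s\min\{\binom ds,dn/s\}$. Thus the bound $dn$ has the right order exactly when $n$ is polynomial in $d$ (Theorem 2).
3. For every $k\ge4$, some separable matrix of nonnegative rank four has a spurious valley (Theorem 3).
4. In the exponential, square and bounded-rank regimes, there are strict local minima that explain an arbitrarily small fraction of the data (Theorem 4).

The valleys carry over to the online NMF and online robust NMF formulations in [1]. For online NMF, they confine the algorithm of [1] regardless of the mini-batches drawn (Corollary 1).

**Related works.** Haeffele and Vidal [6, 7] studied factorizations with a convex loss and a positively homogeneous regularizer. They showed that a local minimizer with a zero atom is global, and that a nonincreasing path to a global minimizer exists when $k>dn$. Steps 1 and 3 in our proof of Lemma 1 adapt their arguments.

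The closest negative result is due to Zhang [8, Theorem 4], who found spurious local minima of NMF for every nonnegative rank $r\ge2$ and every $k\ge r$. In his examples $k<d$ and all atoms coincide. The redundant atoms can be moved to the missing directions at no cost, so these minima do not lie in spurious valleys. His strict local minima [8, Theorem 3] use a measurement operator other than the identity. Spurious valleys have been studied for two-layer networks [9] and for factorizations with fixed supports [10].

Incomparability of the supports of the atoms is a known necessary condition for uniqueness of an exact NMF [11]. For $k=\operatorname{rank}Y$, Mond, Smith and van Straten [12] studied the topology of the set of exact factorizations, and Krone and Kubjas [13] developed their rigidity theory. We use the notion of infinitesimal rigidity from [13], but with $k$ far above the rank. Our certificates of rigidity are analogues of equilibrium stresses in tensegrity frameworks [14].

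**Notations.** We write $[n]=\{1,\dots,n\}$, and use $\|\cdot\|$ for the Euclidean and Frobenius norms. The columns $w_j$ of $W$ are called *atoms*, and $\operatorname{cone}(W)$ is the cone they generate. The nonnegative rank is $\operatorname{rank}_+$. The vectors $e_a$ form the standard basis, and $\mathbf 1$ is the all-ones vector. Inequalities between matrices are entrywise, except for the semidefinite order $\preceq$. Labels starting with "S" refer to the supplemental material.

## 2 Problem Formulation

Let $y_1,\dots,y_n\in\mathbb R_+^d$ be the columns of $Y$. We consider

$$\min_{W\in\mathcal C}\Big[f(W)=\frac1n\sum_{i=1}^n\ell(y_i,W)\Big],\qquad \ell(y,W)=\min_{h\ge0}\frac12\|y-Wh\|^2,\tag{1}$$

where $\mathcal C=\{W\in\mathbb R_+^{d\times k}:\mathbf 1^TW=\mathbf 1^T\}$. We write $f_Y$ when the data must be specified, and $f^*$ for the optimal value.

The function $f$ makes sense for every nonnegative $W$. It depends only on $\operatorname{cone}(W)$ and does not increase when this cone grows. For $W\in\mathcal C$, an optimal $h$ satisfies $\|h\|_1=\|Wh\|_1\le\sqrt d\,\|y\|$, so $f_Y(W)$ is continuous in $(Y,W)$. Moreover $0\le f\le\|Y\|^2/(2n)$, and $f^*=0$ whenever $k\ge\operatorname{rank}_+Y$, in particular whenever $k\ge d$.

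Two of the formulations in [1] are regularized versions of (1).

- **(P1)** *Online NMF* [3]: add $\frac\lambda2\|h\|^2$ to the objective defining $\ell$.
- **(P2)** *Online robust NMF* [4]: replace $\mathcal C$ by $\{W\ge0:\|w_j\|\le1\ \forall j\}$, and replace $\ell$ by the minimum of $\frac12\|y-Wh-r\|^2+\lambda\|r\|_1$ over $h\in[0,M]^k$ and $r\in[-M',M']^d$.

Following [9], a *valley* is a connected component of a sublevel set of the objective. It is *spurious* if it contains no global minimizer. A strict local minimizer that is not global is a spurious valley by itself.

*Remark 1.* Since $f$ is semialgebraic, its valleys are path-connected. The absence of spurious valleys thus means that every $W$ is joined to a global minimizer by a path on which $f\le f(W)$. Keeping $H$ as a variable does not change the question. Indeed, the sublevel sets of $\|Y-WH\|^2/(2n)$ on $\mathcal C\times\mathbb R_+^{k\times n}$ are compact, and they project onto those of $f$ with convex fibers.

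## 3 Constructions

Our valleys arise from exact factorizations that have many atoms but cannot be deformed.

**Rigidity.** Let $W,H\ge0$, where $W$ has no zero column and $H$ has no zero row. A *motion* of $(W,H)$ is a pair $(A,B)$ such that

$$AH+WB=0,\qquad A_{aj}\ge0\ \text{ if } W_{aj}=0,\qquad B_{jb}\ge0\ \text{ if } H_{jb}=0.\tag{2}$$

It is *trivial* if $(A,B)=(WD,-DH)$ for a diagonal matrix $D$. The pair $(W,H)$ is *rigid* if all its motions are trivial. We use three families of pairs.

**(C1) Antichains.** Let $W$ have pairwise incomparable column supports, and let $H=I_k$.

**(C2) Lattices.** Fix integers $m,q\ge1$ and a set $\mathcal Z\subseteq\{0\}\times[q]^{m-1}$ of size $t\ge1$.

- The atoms are indexed by the pairs $(x,u)$, where $u\in[q]$ and $x=z+x_1\mathbf 1\in\mathbb Z^m$ with $z\in\mathcal Z$, $x_1\in[q]$.
- The rows are indexed by $(p,1,a)$ and $(p,2,c)$, where $p\in[m]$, $a\in[2q]$ and $c\in[q]$.
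- The samples are indexed by the distinct pairs $(\sigma,x+\sigma u\mathbf 1)$, where $\sigma\in\{\pm1\}$ and $(x,u)$ is an atom.

The nonzero entries are

$$W_{(p,1,x_p),(x,u)}=1,\qquad W_{(p,2,u),(x,u)}=2^{-2ux_p},\qquad H_{(x,u),(\sigma,x+\sigma u\mathbf 1)}=2^{-\sigma u^2}.$$

There are $3mq$ rows, $(4q-2)t$ samples and $tq^2$ atoms.

**(C3) Bipyramids.** Fix $k\ge4$ and distinct numbers $t_1,\dots,t_{k-2}\in[0,1]$. For a polynomial $\pi$, abbreviate $(\alpha,\beta,\pi(t_1),\dots,\pi(t_{k-2}))\in\mathbb R^k$ to $(\alpha,\beta,\pi(t))$. The $k$ atoms are

$$p_+=(2,0,t^2+1),\qquad p_-=(0,2,t^2+1),\qquad v_j=(1,1,(t-t_j)^2),\quad j\in[k-2].$$

The $2k-2$ samples are $p_\pm$ and $v_j+p_\pm$, and $H$ is the corresponding zero-one matrix.

Let $U\ge0$ be the rank-four matrix with columns

$$u_1=(2,0,t^2),\quad u_2=(0,2,t^2),\quad u_3=(0,0,t),\quad u_4=(0,0,1-t).$$

Every sample lies in $\operatorname{cone}(U)$. Indeed,

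$$p_+=u_1+u_3+u_4,\qquad v_j+p_+=\tfrac32u_1+\tfrac12u_2+(1-t_j)^2u_3+(1+t_j^2)u_4,\tag{3}$$

and the same identities hold for $p_-$ after exchanging $u_1$ and $u_2$.

## 4 Landscape Analysis

### 4.1 Key Lemmas and Main Results

We state three lemmas, followed by the theorems. Section 4.2 outlines the arguments, and Sections S-1 to S-7 contain the complete proofs.

**Definitions.** We call $W^\circ\in\mathcal C$ a *trap* for $Y$ if $f^*=0$ and there is a radius $\gamma\in(0,1/2]$ such that, for $W\in\mathcal C$,

$$f(W)>0\ \text{ if }\|W-W^\circ\|\le\gamma,\qquad f(W)>f(W^\circ)\ \text{ if }\|W-W^\circ\|=\gamma.\tag{4}$$

The component of $\{f\le f(W^\circ)\}$ containing a trap stays inside the ball, so it is a spurious valley. By compactness, a spurious valley remains after any uniformly small continuous perturbation of $f$. In particular, a trap yields spurious valleys for an open set of strictly positive data matrices.

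**Lemma 1 (Structure of a spurious valley).** *Every spurious valley of (1) contains a dictionary whose $k$ column supports are pairwise incomparable and whose rows each have at most $n$ nonzero entries.*

**Lemma 2 (From rigidity to traps).** *Let $(W,H)$ be rigid, with $W\in\mathcal C$, and let $X=WH$.*

*(a) $W$ is an isolated zero of $f_X$ in $\mathcal C$.*

*(b) Suppose that $Z\ge0$ has a column outside $\operatorname{cone}(W)$ and that $\operatorname{rank}_+[X,Z]\le k$. Then $W$ is a trap for $[X,\tau Z]$ for all sufficiently small $\tau>0$.*

**Lemma 3 (Rigidity of the constructions).** *The pairs (C1), (C2) and (C3) are rigid.*

Our first theorem gives the exact threshold when the number of samples is unrestricted.

**Theorem 1 (Exact threshold).** *Let $k\ge3$.*

*(a) If $k>\binom d{\lfloor d/2\rfloor}$, then (1) has no spurious valley for any $n$ and any $Y\in\mathbb R_+^{d\times n}$.*

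*(b) If $k\le\binom d{\lfloor d/2\rfloor}$, then for every $n\ge k+1$ some $Y\in\mathbb R_+^{d\times n}$ has a trap.*

With fewer samples the threshold is lower. Define

$$K(d,n)=\max_{s\in[\lfloor d/2\rfloor]}\ \min\Big\{\binom ds,\frac{dn}s\Big\}.$$

**Theorem 2 (Threshold for $n$ samples).** *Let $2\le d\le n$.*

*(a) If $k>2K(d,n)$, then (1) has no spurious valley for any $Y\in\mathbb R_+^{d\times n}$.*

*(b) If $3\le k\le K(d,n)/150$, then some $Y\in\mathbb R_+^{d\times n}$ has a trap.*

If $n\le d^C$ for a constant $C$, the choice $s=\lceil C\rceil+1$ gives $K=\Theta(dn)$. Conversely, $K=\Omega(dn)$ forces the maximizing $s$ to be bounded, and hence $n=d^{O(1)}$. For $n\ge2^d$ we have $K=\binom d{\lfloor d/2\rfloor}$.

In applications the data are usually generated by a few atoms. One might hope that choosing $k$ large relative to their number suffices. This fails even for *separable* data, where the generating atoms occur among the samples and an exact factorization can be computed in polynomial time [15].

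**Theorem 3 (No threshold in terms of the rank).** *For every $k\ge4$, there is a separable $Y\in\mathbb R_+^{k\times(2k+2)}$ with $\operatorname{rank}Y=\operatorname{rank}_+Y=4$ that has a trap with $k$ atoms.*

The traps produced by Lemma 2 have small objective values. The next theorem shows that the value can instead be almost the largest possible.

**Theorem 4 (Arbitrarily bad strict local minima).** *There is an absolute constant $C$ with the following property. For every $\delta\in(0,1)$ and $k\ge C/\delta$, there is a nonzero $Y\ge0$ for which $f^*=0$, yet $f$ has a strict local minimizer $W\in\mathcal C$ with*

$$f(W)\ge(1-\delta)\frac{\|Y\|^2}{2n}.$$

*Moreover, $Y$ can be chosen to satisfy any one of the following:*

$$\text{(i) } d\le C(\log k+1/\delta);\qquad\text{(ii) } d+n\le C(\sqrt k+1/\delta);\qquad\text{(iii) }\operatorname{rank}_+Y\le C/\delta.$$

Finally, we return to the regularized formulations.

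**Corollary 1 (Consequences for SMF).** *Let $W^\circ$ be a trap for $Y$.*

*(a) For all sufficiently small $\lambda>0$, (P1) has a spurious valley. Moreover, there are $\epsilon>0$ and a neighborhood $\mathcal K$ of $W^\circ$ in $\mathcal C$ with the following property. For any number of inner iterations and all sufficiently small step sizes, every iterate of [1, Algorithm 1] started in $\mathcal K$ is at least $\epsilon$-suboptimal, whichever mini-batches are drawn.*

*(b) For any $M,M',\lambda>0$, (P2) has a spurious valley on the data $\alpha Y$ for all sufficiently small $\alpha>0$.*

### 4.2 Proof Sketches

**Proof Sketch of Lemma 1.** Take a sparsest dictionary at the bottom of the valley. If the support of one atom contains that of another, we subtract a multiple of the second from the first. This enlarges the cone and removes a nonzero entry. A row with more than $n$ nonzero entries can likewise be thinned along a linear dependence among the rows of $H$.

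**Proof Sketch of Lemmas 2 and 3.** A rigid factorization is surrounded by a barrier of positive height. Samples of small weight outside its cone make it suboptimal without removing the barrier. To prove rigidity, we pair (2) with a matrix chosen so that all resulting terms are nonnegative and must therefore vanish.

**Proof Sketch of Theorems 1 to 3.** The upper bounds count antichains with at most $dn$ elements in total. The lower bounds apply Lemma 2 to (C1), (C2) and (C3), respectively.

**Proof Sketch of Theorem 4.** We attach six atoms, arranged in a hexagon, to a rigid pair. We then add samples whose residuals have large total energy but bounded second-moment matrices. These residuals repel the original atoms to first order. They attract the hexagon only to second order, and six further samples outweigh that attraction.

## 5 Examples and Discussions

For $d=3,4,5,6$, spurious valleys last occur at $k=3,6,10,20$. The synthetic dataset of [1] has size $400\times10^5$. For matrices of that size, (C2) with $m=3$, $q=44$ and $t=574$ gives a trap with $1{,}111{,}264$ atoms.

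*Remark 2 (The valleys become shallow).* Overparameterization does lower the barriers, by a pruning argument in the spirit of Freeman and Bruna [16]. Let $1\le r=\operatorname{rank}_+Y\le k$, and let $H$ be optimal for $W$. Choose $\lfloor k/r\rfloor$ disjoint groups of $r$ atoms. Their contributions to $WH$ are nonnegative, so their squared norms sum to at most $\|WH\|^2\le\|Y\|^2$. Each contribution is orthogonal to $Y-WH$, by complementary slackness. Set the coefficients of the lightest group to zero and move its atoms to those of an exact factorization. Along this path,

$$f\le f(W)+\frac{\|Y\|^2}{2n\lfloor k/r\rfloor}.$$

Our lower bounds concern worst-case data and do not estimate how often a random initialization meets a trap. We also do not know whether Theorem 3 holds with rank two or three, or what the best constants in Theorem 2 are.

---

# Supplemental Material

By Lemma S-1(i), we may normalize the atoms of a rigid pair before applying Lemma 2. We do so without further comment.

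## S-1 Proofs of Theorems 1 to 3

**Proof of Theorem 1.** If a spurious valley exists, Lemma 1 gives an antichain of $k$ subsets of $[d]$. Lemma S-2 then gives $k\le\binom d{\lfloor d/2\rfloor}$. This proves (a).

For (b), let $d'=\min\{d,k\}$. Then $d'\ge3$ and $k\le\binom{d'}{\lceil d'/2\rceil}$. Let the columns of $W\in\mathbb R_+^{d\times k}$ be the indicator vectors of $k$ distinct $\lceil d'/2\rceil$-subsets of $[d']$. The pair $(W,I_k)$ is an instance of (C1).

Every atom has at least two nonzero entries, so $e_1\notin\operatorname{cone}(W)$. Also $\operatorname{rank}_+[W,e_1]\le d'\le k$. By Lemma 2(b), $[W,\tau e_1]$ has a trap for small $\tau$. Appending zero samples only rescales $f$. ∎

**Proof of Theorem 2.** (a) If a spurious valley exists, Lemma 1 gives an antichain of $k$ nonempty subsets of $[d]$ whose sizes sum to at most $dn$. Hence $k\le dn$, and at least $k/2$ of the sets have size at most $2dn/k$. Put

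$$s=\min\{\lfloor2dn/k\rfloor,\lfloor d/2\rfloor\}\ge1.$$

Each of these sets $S$ satisfies $\binom d{|S|}\le\binom ds$, so Lemma S-2 gives $k/2\le\binom ds$. The definition of $s$ gives $k/2\le dn/s$. Thus $k\le2K(d,n)$.

(b) Choose $s$ with $150k\le\min\{\binom ds,dn/s\}$. If $k\le n-1$, apply Theorem 1(b). Otherwise $k\ge n\ge d$, and therefore $d/s\ge150$. Put

$$m=2s,\qquad q=\Big\lfloor\frac d{6s}\Big\rfloor\ge\frac d{7s},\qquad t=\Big\lceil\frac k{q^2}\Big\rceil.$$

Since $d/s\ge150>49e$, we have $q^2\ge ed/s$. Hence $k\le\binom ds\le(ed/s)^s\le q^m$, and so $t\le q^{m-1}$. Construction (C2) is therefore available with these parameters. It has $3mq\le d$ rows and at least $k$ atoms. Its number of samples is at most

$$4qt\le\frac{4k}q+4q\le\frac{28n}{150}+\frac{2n}3\le n-1.$$

Using Lemma S-1, delete atoms until $k$ remain, and append zero rows until there are $d$. Every atom has $2m\ge2$ nonzero entries, and $k\ge d$. Hence Lemma 2(b) applies with $Z=e_1$. Finally, append zero samples until there are $n$. ∎

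**Proof of Theorem 3.** Take $(W,H)$ and $U$ from (C3), and let $Y=[WH,\tau U]$. By (3), $Y$ is separable and has rank and nonnegative rank four. The first two coordinates of each atom have positive sum, so $u_3\notin\operatorname{cone}(W)$. Apply Lemma 2(b). ∎

## S-2 Proof of Theorem 4

Let $(W_1,H_1)$ be a rigid pair with $d_1$ rows, $n_1$ samples and $k-6$ atoms, normalized so that $\mathbf 1^TW_1=\mathbf 1^T$. We choose this pair in Step 5. Put $N=\lceil2200/\delta\rceil$.

**Step 1: The instance.** Use six blocks of rows, indexed by $a\in\mathbb Z_6$. Even blocks have $d_1$ rows and odd blocks have $N$ rows. Let $g_a$ be the nonnegative unit vector that is constant on block $a$ and zero elsewhere.

The dictionary $W$ consists of the six *hexagon atoms* $b_a=g_a+g_{a+1}$ and the columns of a matrix $\widetilde W$. This matrix equals $W_1$ on each even block and zero on each odd block. By Lemma S-1, $(\widetilde W,H_1)$ is rigid.

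For $c\in\{1,3,5\}$ and $i\in[N]$, let $e_{c,i}$ be the $i$th coordinate vector of block $c$, and put

$$z_{c,i}=3\sqrt N\,e_{c,i}+3g_{c+3}.$$

The columns of $Y$ are the six vectors $70b_a$, the $3N$ vectors $z_{c,i}/\sqrt N$, and the columns of $\widetilde WH_1/\|\widetilde WH_1\|$. Accordingly,

$$nf=4900P+Q+T,\qquad P(W')=\sum_a\ell(b_a,W'),\qquad Q(W')=\frac1N\sum_{c,i}\ell(z_{c,i},W'),$$

where $T\ge0$ is the total loss of the last $n_1$ samples. Note that $P(W)=T(W)=0$.

Since $f$ depends only on the rays spanned by the atoms, we may choose their normalization. Throughout, $W'$ is a nonnegative dictionary sufficiently close to $W$. Its hexagon atoms are $b'_a=b_a+\Delta_a$, scaled so that $\|b'_a\|=\sqrt2$. Its other atoms have the same column sums as in $\widetilde W$. We write $\Delta=[\Delta_0,\dots,\Delta_5]$.

**Step 2: $P(W')\ge\|\Delta\|^2/64$.** Fix $a$, and let $\Pi$ be the coordinate projection onto the four blocks other than $a$ and $a+1$. Let $s$ be a nonnegative combination of the atoms of $W$ other than $b_a$. Split it as $s=s_1+s_2$, where $s_1$ comes from the hexagon and $s_2$ from $\widetilde W$.

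The only hexagon atoms contributing to $(I-\Pi)s_1$ are $b_{a-1}$ and $b_{a+1}$. They contribute vectors of the same norms to blocks $a-1$ and $a+2$. The vector $s_2$ is the same on all three even blocks. Hence

$$\|(I-\Pi)s_l\|\le\|\Pi s_l\|\le\|\Pi s\|\quad(l=1,2),\qquad\text{and so}\qquad\|s\|\le\sqrt5\,\|\Pi s\|.$$

By homogeneity and compactness of the simplex of coefficients, the weaker bound $\|s\|\le3\|\Pi s\|$ holds for all such combinations of the atoms of $W'$.

Now write an optimal representation as $b_a=hb'_a+s+v$, where $h\ge0$, $s$ is the contribution of the other atoms of $W'$, and $v$ is the residual. Since $\Pi b_a=0$ and all atoms are nonnegative, $\|\Pi s\|\le\|v\|$. Thus $\|b_a-hb'_a\|\le4\|v\|$.

The vectors $b_a$ and $b'_a$ have equal norms and nonnegative inner product, so $\|b_a-hb'_a\|\ge\|\Delta_a\|/\sqrt2$. Therefore $\ell(b_a,W')=\|v\|^2/2\ge\|\Delta_a\|^2/64$. Sum over $a$.

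**Step 3: $Q(W')\ge Q(W)-76\|\Delta\|^2$.** Define

$$\rho_c=2(g_c+g_{c+3})-\sum_ag_a,\qquad\rho_{c,i}=\rho_c+3(\sqrt N\,e_{c,i}-g_c).$$

The last summand is orthogonal to every $g_a$ and to every atom of $W$. With $\Pi_c$ denoting the projection onto block $c$, we have

$$\|\rho_{c,i}\|^2=9N-3,\qquad\frac1N\sum_i\rho_{c,i}=\rho_c,\qquad\frac1N\sum_i\rho_{c,i}\rho_{c,i}^T=\rho_c\rho_c^T+9(\Pi_c-g_cg_c^T)\preceq9I.\tag{S-1}$$

Fix $c$ and $i$, and abbreviate $z=z_{c,i}$ and $\rho=\rho_{c,i}$. Let $J_c=\{c-1,c,c+2,c+3\}$. Let $G$ and $E$ have columns $b_a$ and $\Delta_a$, respectively, for $a\in J_c$. Then

$$z=G\mathbf 1+\rho,\qquad G^T\rho=0,$$

and the eigenvalues of $G^TG$ are $1$ and $3$. The inner product of $\rho$ with each remaining hexagon atom is $-2$, and with each column of $\widetilde W$ it is $-1/\sqrt{d_1}$. Hence $\ell(z,W)=\|\rho\|^2/2$ by Lemma S-3.

For $W'$ near $W$, put

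$$\theta=\big((G+E)^TG\big)^{-1}E^T\rho,\qquad\rho'=\rho-G\theta.$$

The spectral norm of $G(G^TG)^{-1}$ is one, so $\|G\theta\|\le2\|E^T\rho\|$. By construction $(G+E)^T\rho'=0$, which also gives $G^TG\theta=E^T\rho'$. By continuity, $\rho'$ has negative inner product with all other atoms of $W'$. Lemma S-3 now yields

$$\begin{aligned}
\ell(z,W')&\ge\langle\rho',z\rangle-\tfrac12\|\rho'\|^2\\
&=\tfrac12\|\rho\|^2-\langle\rho,E\mathbf 1\rangle+\langle G\theta,E\mathbf 1\rangle-\tfrac12\|G\theta\|^2\\
&\ge\ell(z,W)-\langle\rho,E\mathbf 1\rangle-\|G\theta\|^2-\tfrac12\|E\mathbf 1\|^2\\
&\ge\ell(z,W)-\langle\rho,E\mathbf 1\rangle-4\|E^T\rho\|^2-2\|E\|^2.
\end{aligned}$$

Average over $i$ using (S-1), and sum over $c$. Each $a$ belongs to exactly two of the sets $J_c$, and

$$\sum_{c:\,a\in J_c}\rho_c=-2(g_{a+2}+g_{a+5}).$$

It follows that

$$Q(W')\ge Q(W)+2\sum_a\langle g_{a+2}+g_{a+5},\Delta_a\rangle-76\|\Delta\|^2.$$

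Since $b_a$ vanishes on blocks $a+2$ and $a+5$, the vector $\Delta_a$ is nonnegative there. The middle term is thus nonnegative, which proves the claim.

**Step 4: Strict local minimality.** Since $4900/64>76.5$, Steps 2 and 3 give

$$nf(W')\ge nf(W)+\tfrac12\|\Delta\|^2+T(W').$$

Suppose $f(W')\le f(W)$. Then $\Delta=0$ and $T(W')=0$. The last $n_1$ samples vanish on the odd blocks, so their exact representations use no hexagon atom. Lemma 2(a), applied to $(\widetilde W,H_1)$, now gives $W'=W$. Thus $W$, after normalization, is a strict local minimizer.

**Step 5: Value and size.** By (S-1), $2nf(W)=27N-9$. Moreover,

$$\|Y\|^2=12\cdot4900+27(N+1)+1=27N+58828.$$

The ratio is at least $1-58837/(27N)\ge1-\delta$.

The matrix $Y$ has $3d_1+3N$ rows and $n_1+3N+6$ columns. Its first $3N+6$ columns lie in the cone generated by $g_0,g_2,g_4$ and the $e_{c,i}$. Hence

$$\operatorname{rank}_+Y\le\operatorname{rank}_+(W_1H_1)+3N+3.$$

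It remains to choose $(W_1,H_1)$.

- For (i), use (C1) with $d_1=2\lceil\log_2k\rceil$ and supports of size $d_1/2$.
- For (ii), use (C2) with $m=t=1$ and $q=\lceil\sqrt k\rceil$, deleting the surplus atoms.
- For (iii), use (C3).

In each case, $\operatorname{rank}_+Y\le k$ when $k\ge C/\delta$ and $C$ is large enough. Therefore $f^*=0$. ∎

## S-3 Proof of Corollary 1

Let $\mathcal B$ and $\mathcal S$ be the ball and the sphere in (4).

(a) Let $f_\lambda$ be the objective of (P1). The bound on $\|h\|_1$ in Section 2 gives $0\le f_\lambda-f\le\frac{\lambda d}2\max_i\|y_i\|^2$ on $\mathcal C$. For small $\lambda$, therefore,

$$\min_{\mathcal S}f_\lambda>f_\lambda(W^\circ),\qquad\epsilon:=\min_{\mathcal B}f_\lambda-\min_{\mathcal C}f_\lambda>0.$$

This gives a spurious valley. Choose $c$ strictly between $f_\lambda(W^\circ)$ and $\min_{\mathcal S}f_\lambda$. The set $\mathcal K=\{W\in\mathcal B:f_\lambda(W)\le c\}$ is a compact neighborhood of $W^\circ$, contained in a ball of some radius $\gamma'<\gamma$ about $W^\circ$.

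For $\lambda>0$, the sample losses have $L$-Lipschitz gradients on $\mathcal C$ for some $L$ [1, Lemma 1]. Let $\Gamma$ bound the norms of these gradients. One outer iteration of [1, Algorithm 1] performs the steps

$$W^{t+1}=\operatorname{proj}_{\mathcal C}(W^t-\eta V_t),\qquad t=0,\dots,m-1.$$

Here $V_t-\nabla f_\lambda(W^0)$ is a mini-batch average of differences between sample gradients at $W^t$ and $W^0$. Put $D_t=W^{t+1}-W^t$. For every choice of mini-batches,

$$\langle V_t,D_t\rangle\le-\frac{\|D_t\|^2}\eta,\qquad\|V_t-\nabla f_\lambda(W^t)\|\le2L\sum_{i<t}\|D_i\|,\qquad\|D_t\|\le3\eta\Gamma.$$

If $\eta\le1/(L(m+1))$, summing the descent inequality gives, for every $T\le m$,

$$f_\lambda(W^T)-f_\lambda(W^0)\le\Big(\frac L2-\frac1\eta\Big)\sum_{t<T}\|D_t\|^2+L\Big(\sum_{t<T}\|D_t\|\Big)^2\le0.$$

Thus all iterates of a run started in $\mathcal K$ have value at most $c$. If also $3\eta\Gamma\le\gamma-\gamma'$, a step from $\mathcal K$ ends in $\mathcal B$, and hence in $\mathcal K$. The claim follows by induction.

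(b) Scale the data so that $\|y_i\|\le\min\{M,\lambda\}$ for all $i$. Let $\hat f$ be the objective of (P2). For a sample $y$, let $\rho$ be the residual of its projection onto $\operatorname{cone}(W)$. Then $W^T\rho\le0$, $\langle\rho,y\rangle=\|\rho\|^2$ and $\|\rho\|_\infty\le\lambda$. For all $h\ge0$ and all $r$,

$$\tfrac12\|y-Wh-r\|^2+\lambda\|r\|_1\ge\langle\rho,y-Wh-r\rangle-\tfrac12\|\rho\|^2+\lambda\|r\|_1\ge\tfrac12\|\rho\|^2.$$

Hence $\hat f\ge f$. Equality holds when all atoms have unit Euclidean norm, because the optimal coefficients in (1) then satisfy $h_j\le\|Wh\|\le M$. In particular, $\min\hat f=0$.

Let $\mathcal U$ consist of the feasible dictionaries with nonzero atoms whose $\ell_1$-normalization lies in $\mathcal B\setminus\mathcal S$. This set is relatively open, $\hat f>0$ on it, and it contains a point of value $f(W^\circ)$.

A boundary point of $\mathcal U$ has the form $W'D$, with $W'\in\mathcal B$ and $D\ge0$ diagonal, where either $W'\in\mathcal S$ or some $D_{jj}=0$. In the latter case, we can move $w'_j$ within the simplex until $W'\in\mathcal S$, without changing $W'D$. This is possible because the simplex has diameter $\sqrt2>2\gamma$. In both cases,

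$$\hat f(W'D)\ge f(W'D)\ge f(W')>f(W^\circ).$$

Therefore $\mathcal U$ contains a spurious valley. ∎

## S-4 Proof of Lemma 1

Let $\mathcal V$ be a spurious valley. It is compact. Let $\mu=\min_{\mathcal V}f>0$ and $\mathcal M=\{W\in\mathcal V:f(W)=\mu\}$. A path in $\mathcal C$ that starts in $\mathcal M$ and satisfies $f\le\mu$ stays in $\mathcal V$, and hence in $\mathcal M$. We use this fact in each step.

**Step 1: If $W\in\mathcal M$, no optimal $H$ has a zero row.** Suppose row $j$ of $H$ is zero, and put $E=Y-WH$. Moving $w_j$ linearly to any $e_a$ leaves $WH$ unchanged. The endpoint therefore lies in $\mathcal M$, and $H$ is optimal for it. Optimality with respect to row $j$ gives $e_a^TE\le0$. As $a$ is arbitrary, $E\le0$.

Optimality with respect to rescaling $H$ gives $\langle E,WH\rangle=0$. Thus $\|E\|^2=\langle E,Y\rangle\le0$, contradicting $\mu>0$.

Now choose $W\in\mathcal M$ with the fewest nonzero entries. Let $H$ be optimal for it, and let $S_j$ be the support of $w_j$.

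**Step 2: The supports are incomparable.** Suppose $S_i\subseteq S_j$ with $i\ne j$. If $w_i=w_j$, we can add row $j$ of $H$ to row $i$ and set row $j$ to zero, contradicting Step 1. Otherwise, since both atoms sum to one,

$$t^*=\min_{a\in S_i}\frac{W_{aj}}{W_{ai}}\in(0,1).$$

For $0\le t\le t^*$, replace $w_j$ by $w_j(t)=(w_j-tw_i)/(1-t)$. This is a path in $\mathcal C$. Since $w_j=(1-t)w_j(t)+tw_i$, its cones contain $\operatorname{cone}(W)$, so it stays in $\mathcal M$. Its endpoint has fewer nonzero entries than $W$, a contradiction.

**Step 3: The rows are sparse.** Suppose that $J=\{j:W_{aj}>0\}$ has more than $n$ elements for some $a$. Then there is a nonzero $\xi\in\mathbb R^k$, supported on $J$, with $\xi^TH=0$. We may assume that $\xi$ has a positive entry.

Follow $W(t)=W-te_a\xi^T$ from $t=0$ until a positive entry first becomes zero. No column vanishes on this path, because Step 2 and $|J|\ge2$ exclude $S_j=\{a\}$. Since $W(t)H=WH$, normalizing the columns gives a path in $\mathcal M$. Its endpoint has fewer nonzero entries than $W$, a contradiction. ∎

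## S-5 Proof of Lemma 2

(a) Suppose that $W_l\to W$, with $W_l\in\mathcal C\setminus\{W\}$ and $W_lH_l=X$ for some $H_l\ge0$. Normalize $(W_l-W,H_l-H)$ to a pair $(A_l,B_l)$ of unit norm. Then $A_lH+W_lB_l=0$, and $(A_l,B_l)$ satisfies the sign conditions in (2).

A subsequential limit $(A,B)$ is therefore a motion of unit norm with $\mathbf 1^TA=0$. By rigidity, $(A,B)=(WD,-DH)$. But $0=\mathbf 1^TWD=\mathbf 1^TD$ forces $D=0$, a contradiction.

(b) By (a) and continuity, there is $\gamma\in(0,1/2]$ such that, on the closed ball of radius $\gamma$ about $W$, we have $f_Z>0$ and $f_X$ vanishes only at $W$. The objective for $[X,\tau Z]$ is $\alpha f_X+\beta\tau^2f_Z$, where $\alpha,\beta>0$ do not depend on $\tau$.

This objective is positive on the ball. On the sphere it is bounded below by a positive constant independent of $\tau$, while its value at $W$ tends to zero with $\tau$. Its global minimum is zero by the rank assumption. ∎

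## S-6 Proof of Lemma 3

In each case, let $(A,B)$ be a motion.

**(C1).** Here $A=-WB$, and the off-diagonal entries of $B$ are nonnegative. For $i\ne j$, choose a row $a$ with $W_{ai}>0=W_{aj}$. Then

$$0\le A_{aj}=-\sum_{l\ne j}W_{al}B_{lj},$$

which forces $B_{ij}=0$. Thus $B$ is diagonal and the motion is trivial.

**(C2).** Define a matrix $R$, of the same size as $WH$, by

$$R_{(p,1,a),(\sigma,b)}=\sigma\,2^{\sigma(a-b_p)^2},\qquad R_{(p,2,c),(\sigma,b)}=-\sigma\,2^{2cb_p-\sigma c^2}.$$

With $v_p=b_p-x_p$, we have

$$(W^TR)_{(x,u),(\sigma,b)}=\sum_{p=1}^m\sigma\Big(2^{\sigma v_p^2}-2^{2uv_p-\sigma u^2}\Big).$$

The two exponents in the $p$th summand differ by $\sigma(v_p-\sigma u)^2$. Each summand is therefore nonnegative, and all of them vanish if and only if $b=x+\sigma u\mathbf 1$. Hence $W^TR$ is zero on the support of $H$ and positive elsewhere.

Similarly, with $v=a-x_p$,

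$$\begin{aligned}
(RH^T)_{(p,1,a),(x,u)}&=\sum_\sigma\sigma\,2^{\sigma(v-\sigma u)^2-\sigma u^2}=2^{-2uv}\big(2^{v^2}-2^{-v^2}\big),\\
(RH^T)_{(p,2,c),(x,u)}&=-\sum_\sigma\sigma\,2^{2cx_p-\sigma(c-u)^2}=2^{2cx_p}\big(2^{(c-u)^2}-2^{-(c-u)^2}\big).
\end{aligned}$$

Hence $RH^T$ is zero on the support of $W$ and positive elsewhere. Pairing (2) with $R$ gives

$$\langle RH^T,A\rangle+\langle W^TR,B\rangle=0.$$

Every entrywise product in this sum is nonnegative. It follows that $A$ and $B$ vanish outside the supports of $W$ and $H$, respectively.

Next, the matrices $w_jH_{j:}$ have pairwise disjoint supports. Indeed, suppose the atom $(x,u)$ contributes to sample $(\sigma,b)$. If it does so in row $(p,1,a)$, then $u=\sigma(b_p-a)$. If it does so in row $(p,2,c)$, then $u=c$. In both cases $x=b-\sigma u\mathbf 1$ is determined as well.

Consequently, (2) splits into the equations $A_{:j}H_{j:}+w_jB_{j:}=0$, one for each atom. Each forces $A_{:j}=D_{jj}w_j$ and $B_{j:}=-D_{jj}H_{j:}$ for a scalar $D_{jj}$. The motion is trivial.

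**(C3).** Write $A_\pm$ and $A_j$ for the columns of $A$ belonging to the atoms $p_\pm$ and $v_j$. Write $B_\pm$ and $B_{j,\pm}$ for the columns of $B$ belonging to the samples $p_\pm$ and $v_j+p_\pm$.

The equation for sample $p_+$ is $A_++WB_+=0$. The second coordinate of $p_+$ is zero, while that of every other atom is positive. As in (C1), it follows that $B_+$ is supported on the atom $p_+$. The first coordinate gives the analogous conclusion for $B_-$. After subtracting a trivial motion, we may therefore assume $A_\pm=0$ and $B_\pm=0$. The remaining equations are

$$A_j+WB_{j,\sigma}=0,\qquad j\in[k-2],\ \sigma\in\{\pm1\}.\tag{S-2}$$

Consider the linear functionals

$$\rho_{j,\sigma}(x)=x_{2+j}+\tfrac\sigma2(1+t_j^2)(x_2-x_1).$$

They satisfy

$$\rho_{j,\sigma}(p_\sigma)=0,\qquad\rho_{j,\sigma}(p_{-\sigma})=2(1+t_j^2),\qquad\rho_{j,\sigma}(v_l)=(t_j-t_l)^2.$$

Apply $\rho_{j,\sigma}$ to (S-2) and sum over $\sigma$:

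$$2(A_j)_{2+j}+\sum_\sigma\rho_{j,\sigma}(WB_{j,\sigma})=0.$$

Since $(v_j)_{2+j}=0$, the first term is nonnegative. In $\rho_{j,\sigma}(WB_{j,\sigma})$, the atoms $v_j$ and $p_\sigma$ contribute zero. Every other atom contributes a positive multiple of a nonnegative entry of $B$. Hence $B_{j,\sigma}$ is supported on $\{v_j,p_\sigma\}$.

The values of $\rho_{j,\pm}$ show that $v_j,p_+,p_-$ are linearly independent. Comparing the two equations in (S-2) now gives $A_j=D_{jj}v_j$ and $B_{j,+}=B_{j,-}=-D_{jj}e_j$ for a scalar $D_{jj}$, where $e_j$ indexes the atom $v_j$. The motion is trivial. ∎

## S-7 Technical Lemmas

**Lemma S-1.** *Rigidity of $(W,H)$ is preserved by each of the following operations:*

*(i) replacing the pair by $(WD,D^{-1}H)$, where $D$ is diagonal with positive diagonal entries;*

*(ii) deleting an atom together with its row of $H$;*

*(iii) appending a zero row to $W$;*

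*(iv) stacking several copies of $W$ vertically.*

*Proof.* For (i), rescale the motions in the same way. For (ii), extend a motion of the smaller pair by zeros. For (iii), the new row $\alpha^T$ of a motion satisfies $\alpha\ge0$ and $\alpha^TH=0$, so $\alpha=0$ because $H$ has no zero row. For (iv), a motion restricts on each copy to a trivial motion with the same matrix $B=-DH$. This matrix determines $D$. ∎

**Lemma S-2 (LYM inequality [17]).** *If $\mathcal A$ is a family of pairwise incomparable subsets of $[d]$, then $\sum_{S\in\mathcal A}\binom d{|S|}^{-1}\le1$. In particular, $|\mathcal A|\le\binom d{\lfloor d/2\rfloor}$, which is Sperner's theorem.*

**Lemma S-3 (Weak duality).** *If $W^T\rho\le0$, then $\ell(y,W)\ge\langle\rho,y\rangle-\frac12\|\rho\|^2$.*

*Proof.* For $h\ge0$,

$$\tfrac12\|y-Wh\|^2\ge\langle\rho,y-Wh\rangle-\tfrac12\|\rho\|^2\ge\langle\rho,y\rangle-\tfrac12\|\rho\|^2.\qquad∎$$
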